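\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\mse}{MeanSE}
\DeclareMathOperator{\maxerr}{MaxSE}
\DeclareMathOperator{\crk}{cr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Streaming Private Continual Counting in Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Continual counting} asks for differentially private running totals of a stream of $n$ bits. The most accurate known solutions are \emph{factorization mechanisms}, which add correlated Gaussian noise, and in private learning the memory needed to generate this noise is a bottleneck. Andersson and Pagh approximated the error of the square-root factorization to within a factor $1+\xi$ in space $O_\xi(\sqrt n\log n)$. Dvijotham et al.\ came within an additive constant of the optimal root error in space $O(\log^2 n)$, and asked whether less space suffices.

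In this paper we determine the trade-off between space and error. For both mean and maximum squared error, coming within a factor $1+\xi$ of the \emph{best possible} factorization takes space $\Theta(\log n\log(2/\xi))$ for all $1/n\le\xi\le1$. When $\xi\to0$ and $\xi=n^{-o(1)}$, it takes space $(1+o(1))\ln n\ln(1/\xi)/(2\pi^2)$. The lower bound holds for every linear streaming algorithm, with no Toeplitz or binning assumption. In particular, space $\ln n\ln\ln n/(2\pi^2)\pm O(\ln n)$ is necessary and sufficient to be within an additive constant of optimal, and also to match the square-root factorization with no loss at all. The upper bound follows from a theorem that compresses an arbitrary factorization of any well-conditioned workload that can itself be streamed in small space.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits what the output of a computation reveals about any one of its inputs. Under \emph{continual observation}~\cite{DNPR10,CSS11} the inputs arrive over time, and the guarantee must cover everything that is released along the way. The basic problem of this kind is \emph{continual counting}: after each bit $x_t$ of a stream of length $n$, release an estimate of $x_1+\dots+x_t$.

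The vector version of this problem is a building block of private gradient descent~\cite{Kai21,Den22}. There, every real number kept by the counter becomes a vector as large as the model. The number of stored reals therefore matters a great deal, down to its constant factor.

Let $A$ be the $n\times n$ lower-triangular all-ones matrix. Each factorization $A=LR$ gives a \emph{factorization mechanism}~\cite{Li15}, which releases $Ax+Lz$ for a vector $z$ of independent Gaussians. Taking both factors to be the \emph{Bennett matrix} $B=\sqrt A$ is optimal to first order~\cite{Ben77,FHU23,HUU23}, but streaming $Bz$ takes linear space. Andersson and Pagh~\cite{AP25} showed that its mean and maximum squared error can be approximated to within a factor $1+\xi$ in space $O_\xi(\sqrt n\log n)$. Dvijotham, McMahan, Pillutla, Steinke and Thakurta~\cite{DMPST24} obtained near-optimal maximum error in polylogarithmic space. Both results are upper bounds, and they leave open how much space a given accuracy requires.

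\subsection{Our contributions}

We answer this question in the model of Andersson and Pagh.

\begin{definition}[Space complexity~\cite{AP25}]\label{def:space}
A \emph{linear streaming algorithm} for a lower-triangular $L\in\R^{n\times n}$ keeps a state in $\R^q$, initially zero. In step $t$ it reads $z_t$ and applies a linear map, which may depend on $t$ and $L$, to the state and $z_t$. The result is the next state together with the output $(Lz)_t$. The least possible $q$ is the \emph{space complexity} of $L$.
\end{definition}

Fix one of the two error measures, mean squared error ($\mse$) or maximum squared error ($\maxerr$). A factorization of $A$ is \emph{$(1+\xi)$-optimal} if its error is at most $1+\xi$ times the infimum over all factorizations. Let $q(n,\xi)$ be the least space complexity of $\hat L$ over all $(1+\xi)$-optimal factorizations $\hat L\hat R=A$ with $\hat L$ lower-triangular.

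\begin{theorem}\label{thm:main}
For either error measure, the following hold with absolute implied constants.
\begin{itemize}
\item For all $n\ge2$ and $\xi\in(0,1]$,
\[
q(n,\xi)=\frac{\ln n\,\ln(1/\xi)}{2\pi^2}\pm O\big(\ln n+\ln^2(1/\xi)\big).
\]
\item For all sufficiently large $n$ and all $\xi\in[1/n,1]$, we have $q(n,\xi)=\Theta(\ln n\,\ln(2/\xi))$.
\item Given random access to a table of data-independent coefficients, a factorization attaining $q(n,\xi)$ runs in time $O(q(n,\xi)+1)$ per output.
\end{itemize}
\end{theorem}

The main theorem of~\cite{AP25} measures error against $B$ rather than against the optimum. For that benchmark we get the answer for every $\xi\le1$, including $\xi=0$.

\begin{corollary}\label{cor:bennett}
Let $n$ be sufficiently large and $\xi\in[0,1]$. Consider the factorizations $\hat L\hat R=A$ that satisfy both $\mse(\hat L,\hat R)\le(1+\xi)\mse(B,B)$ and $\maxerr(\hat L,\hat R)\le(1+\xi)\maxerr(B,B)$. The least space complexity of $\hat L$ among them is $\Omega(\ln n)$, and it equals
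\[
\frac{\ln n}{2\pi^2}\,\ln\big(\min\{1/\xi,\ln n\}\big)\pm O(\ln n).
\]
\end{corollary}

By \emph{root error} we mean the square root of $\mse$ or $\maxerr$. Its optimal value is $\frac1\pi\ln n+O(1)$, so a fixed additive loss $\mu>0$ corresponds to $\xi=\Theta_\mu(1/\ln n)$. By Theorem~\ref{thm:main}, the space for this guarantee is
\[
\frac{\ln n\,\ln\ln n}{2\pi^2}\pm O_\mu(\ln n).
\]
Dvijotham et al.~\cite[Section 1.1]{DMPST24} asked whether their $O(\log^2n)$ bound can be improved with additive loss $O(1)$, or with a Toeplitz factorization. Both can be done at once: Theorem~\ref{thm:toeplitz} gives an explicit Toeplitz factorization with additive loss $O(1)$ in the space just displayed. Our lower bound shows that space $O(\log n)$ is impossible.

The upper bound in Theorem~\ref{thm:main} comes from a result that is not specific to counting. Theorem~\ref{thm:compress} takes \emph{any} factorization of a well-conditioned workload with small space complexity. It returns a small-space factorization with no larger sensitivity, and with at most $1+\xi$ times the variance at every single step. It covers, for example, counting with momentum and weight decay.

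\subsection{Sketch of technical ideas}

The space complexity of $L$ is the largest rank of the covariance between past and future noise. By duality, the optimal covariance is, up to diagonal scaling, the matrix $G=(KK^T)^{1/2}$, where $K$ is $A$ with suitably weighted rows and columns.

For the upper bound we replace the square root by a rational function of degree $q$, which makes all past--future ranks at most $q$. A relative error $\zeta$ in the square root can change an individual variance by order $\zeta$, but it changes the weighted average cost only by order $\zeta^2$. A fixed-point argument finds weights for which \emph{every} row and column obeys the bound on the average. This step halves the space, and is needed for the constant $1/(2\pi^2)$.

For the lower bound we write the excess error as the trace of a positive semidefinite matrix $E$. Suppose that a vector supported in the past and a vector supported in the future are correlated under $G$, but uncorrelated under the actual noise. Then $E$ must be large on one of them. At each time we construct a space of such pairs from the Taylor coefficients of imaginary powers $(1-az)^{\ii\tau}$. A state of size $q$ can account for only $q$ of its dimensions, and summing over time bounds $\tr E$ from below. We do not know the optimal weights. We avoid needing them by showing that almost optimal weights can be taken constant on long blocks.

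\subsection{Limitations}

Our lower bound concerns linear generators driven by fresh randomness. It does not apply to an implementation that recomputes old noise from a pseudorandom seed. We determine the leading constant only when $\xi\to0$ and $\xi=n^{-o(1)}$. The lower-order constants are not optimized, and we report no experiments.

The fixed point in Theorem~\ref{thm:compress} is shown to exist, but we give no efficient algorithm for finding it. The resulting generator reads a table of $O(nq)$ public coefficients. As in~\cite{AP25}, the description of the matrix is not counted as space. The Toeplitz construction has neither drawback, but it loses an additive constant in the root error.

\subsection{Related work}

Table~\ref{tab:compare} lists the closest results. The binning method of~\cite{AP25} was extended to the group algebra factorization by Henzinger, Kalinin and Upadhyay~\cite{HKU25a}. The idea of saving space through rational approximation of the square root is due to Dvijotham et al.~\cite{DMPST24}, who apply it to Toeplitz generating functions. They also give a recursive, non-square construction with a range of trade-offs, so near-logarithmic space for a fixed $\xi$ is not new here. Our contributions are the optimal dependence on $\xi$, the comparison with the exact optimum, and the lower bound. The lower bounds under a memory constraint in~\cite[Section 7]{DMPST24} are numerical and concern Toeplitz matrices. The space lower bounds of~\cite{ELM26} concern other problems under user-level privacy.

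\begin{table}[t]
\centering
\caption{Space for near-optimal continual counting. Here $\mu$ is an additive loss in the root error.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Reference & Benchmark & Loss & Space\\
\midrule
\cite{AP25} & Bennett & factor $1+\xi$ & $O_\xi(\sqrt n\log n)$\\
\cite{HKU25a} & group algebra & factor $1+\xi$ & $O_\xi(\sqrt n\log^{3/2}n)$\\
\cite[Theorem 1.1]{DMPST24} & Bennett & additive $\mu$ & $O(\log^2(n/\mu))$\\
\cite[Theorem 1.2]{DMPST24} & optimum & factor $1+o(1)$ & $\tilde O(\log n)$\\
\midrule
Corollary~\ref{cor:bennett} & Bennett & none & $\Theta(\log n\log\log n)$\\
Theorem~\ref{thm:main} & optimum & factor $1+\xi$, $\xi\in[1/n,1]$ & $\Theta(\log n\log(2/\xi))$\\
\bottomrule
\end{tabular}
\end{table}

Without a space constraint, the optimal root error was bounded in~\cite{HKU25b} and recently shown to be $\frac1\pi\ln n+C^*+o(1)$ for both measures, with $C^*\approx0.7019$~\cite{HKUU26}. Theorem~\ref{thm:main} with $\xi=1/(\ln n\ln\ln n)$ attains this value in space $O(\log n\log\log n)$.

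Several of our tools are known. Denisov et al.~\cite{Den22} describe the optimal factorization through a matrix square root and dual weights. The relation between state dimension and off-diagonal rank is classical in systems theory~\cite{DV98,EG99}. Massei and Robol~\cite{MR17} study how matrix functions approximately preserve such ranks. Our test vectors are motivated by the diagonalization of the Carleman operator by the Mellin transform; see~\cite{Pel03}.

\section{Introducing the problem}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\ell=\ln n$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise. We write $A_m$ for the counting matrix of order $m$, so that $A=A_n$. The matrix $D=A^{-1}$ takes differences, $(Dx)_i=x_i-x_{i-1}$, and has operator norm at most $2$.

\subsubsection{Linear algebra}
The operator, Frobenius and nuclear norms are $\norm\cdot_2$, $\norm\cdot_F$ and $\norm\cdot_*$. The largest Euclidean norm of a row is $\norm\cdot_{2\to\infty}$, and that of a column is $\norm\cdot_{1\to2}$. We write $X^*$ for the conjugate transpose and $\preceq$ for the semidefinite order. We use the standard relations
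\begin{equation}\label{eq:nuclear}
\norm{XY}_*\le\norm X_F\norm Y_F,\qquad 2\norm K_*=\min_{XY=K}\big(\norm X_F^2+\norm Y_F^2\big).
\end{equation}
A finitely supported sequence $f$ on $\Z$ has the generating function $f(z)=\sum_if_iz^i$.

\begin{fact}\label{fact:translates}
Let $f^1,\dots,f^m$ be finitely supported sequences with $\sum_j|f^j(z)|^2\le C$ for all $|z|=1$. Let $t$ range over a set of integers for which their translates by $t$ are supported in $[n]$, and let $F_t\in\CC^{n\times m}$ have these translates as columns. Then $\sum_tF_tF_t^*\preceq CI$.
\end{fact}
\begin{proof}
Extend $y\in\CC^n$ by zeros and extend the sum to all $t\in\Z$. By Parseval's identity, $\sum_t\norm{F_t^*y}_2^2$ is at most the mean of $|y(z)|^2\sum_j|f^j(z)|^2$ over the unit circle, which is at most $C\norm y_2^2$.
\end{proof}

\subsubsection{Computational model}
A real number occupies one unit of space. An arithmetic operation or a table lookup takes one unit of time.

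\subsection{Factorization mechanisms}

Let $M\in\R^{n\times n}$ be an invertible lower-triangular workload, and let $M=LR$ with any inner dimension. Two inputs are neighbors if they differ in one coordinate, by at most $1$. Releasing $Mx+Lz$ is $(\varepsilon,\delta)$-differentially private when $z$ has independent centered Gaussian entries of variance $C_{\varepsilon,\delta}\norm R_{1\to2}^2$~\cite{Li15}. The constant $C_{\varepsilon,\delta}$ is the same for all factorizations, so we drop it and define
\[
\mse(L,R)=\tfrac1n\norm L_F^2\norm R_{1\to2}^2,\qquad \maxerr(L,R)=\norm L_{2\to\infty}^2\norm R_{1\to2}^2.
\]

We call the positive definite matrix $\Sigma=LL^T$ the \emph{covariance} of the factorization. Since $L^T\Sigma^{-1}L$ is an orthogonal projection,
\begin{equation}\label{eq:cov}
M^T\Sigma^{-1}M\preceq R^TR,\qquad\text{with equality if $L$ is square.}
\end{equation}
Conversely, each positive definite $\Sigma$ defines a lower-triangular factorization, in which $L$ is the Cholesky factor of $\Sigma$ and $R=L^{-1}M$. The squared row norms of $L$ and column norms of $R$ are then the diagonal entries of $\Sigma$ and of $M^T\Sigma^{-1}M$. By~\eqref{eq:cov}, replacing a factorization by the one defined by its covariance increases neither error.

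\subsection{Optimal factorizations}

Let $\gamma_F$ and $\gamma_2$ be the infima of $\sqrt{\mse}$ and $\sqrt{\maxerr}$ over all factorizations of $A$. We write $\gamma_2(A_m)$ when the order is not $n$.

\begin{fact}[\cite{HKU25b}, Theorem 1 and equations (5), (6)]\label{fact:constants}
Both $\gamma_F$ and $\gamma_2$ are $\ell/\pi+O(1)$. The root mean and root maximum errors of $(B,B)$ are $\ell/\pi+c+o(1)$, with $c\approx0.907$ and $c\approx1.066$ respectively. There is a single factorization, the \emph{normalized square root}, whose root errors are at most $\ell/\pi+0.75+o(1)$ and $\ell/\pi+0.85+o(1)$ respectively.
\end{fact}

For weights $u,v\in\R^n_{\ge0}$, put $U=\diag(u)$, $V=\diag(v)$ and $\Psi(u,v)=\norm{U^{1/2}AV^{1/2}}_*$.

\begin{fact}[Duality; see \cite{HKUU26}, Lemma 2.1]\label{fact:dual}
The maximum of $\Psi(u,v)$ over probability vectors $u,v$ is $\gamma_2$. With $u$ fixed to be uniform, the maximum is $\gamma_F$.
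\end{fact}

For positive weights, \eqref{eq:nuclear} gives $2\Psi(u,v)=\min_{LR=A}(\norm{U^{1/2}L}_F^2+\norm{RV^{1/2}}_F^2)$. This is a minimum of linear functions of $(u,v)$ with nonnegative coefficients. Hence $\Psi$ is \emph{concave} and \emph{nondecreasing in every weight}. By continuity, the same holds for nonnegative weights.

\subsection{Space is a rank}

The \emph{cut rank} of $X\in\CC^{n\times n}$ is $\crk(X)=\max_t\rank X_{>t,\le t}$, where $X_{>t,\le t}$ is the block with rows $t+1,\dots,n$ and columns $1,\dots,t$. The next two statements are essentially known~\cite{DV98,EG99}, and we include proofs for completeness.

\begin{fact}\label{fact:cut}
Both $\crk(X+Y)$ and $\crk(XY)$ are at most $\crk(X)+\crk(Y)$. If $X$ is invertible, then $\crk(X^{-1})=\crk(X)$. Multiplication by an invertible upper-triangular matrix preserves the cut rank. In particular, $\crk(LL^T)=\crk(L)$ for invertible lower-triangular $L$.
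\end{fact}
\begin{proof}
The claim for sums is clear. Splitting into blocks at $t$ gives $(XY)_{21}=X_{21}Y_{11}+X_{22}Y_{21}$, which proves the claim for products. The kernel of $X_{21}$ can be identified with the space of vectors $x$ such that both $x$ and $Xx$ are supported in $[t]$. The matrix $X$ maps this space bijectively onto the corresponding space for $X^{-1}$, which proves the claim for inverses. The remaining claims follow because upper-triangular matrices have cut rank $0$.
\end{proof}

\begin{lemma}\label{lem:space}
The space complexity of a lower-triangular $L$ is $q=\crk(L)$. Given a table of $O(n(q+1))$ reals that depends only on $L$, this space is attained with time $O(q+1)$ per output.
\end{lemma}
\begin{proof}
If all inputs after step $t$ are zero, the later outputs are a linear function of the state after step $t$. So the state has dimension at least $\rank L_{>t,\le t}$.

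For the converse we maintain a state $S_tz_{\le t}\in\R^q$ such that the row space of $S_t$ contains the rows of $L_{>t,\le t}$. In step $t$, append $z_t$ to the state. This gives a vector $y=S'z_{\le t}\in\R^{q+1}$, and the row space of $S'$ contains the rows of $L_{\ge t,\le t}$. Hence $(Lz)_t$ is the inner product of $y$ with a fixed vector.

Let $C=L_{>t,\le t}(S')^+$, where $(S')^+$ is the pseudoinverse. Then $CS'=L_{>t,\le t}$ and $\rank C\le q$, so $Cw=0$ for some unit vector $w\in\R^{q+1}$. Let $Q$ be the Householder reflection exchanging $w$ and $e_{q+1}$, or the identity if they coincide. Then $CS'=(CQ)(QS')$, and the last column of $CQ$ is zero. So the first $q$ coordinates of $Qy$ can serve as the new state. The step consists of one inner product and one reflection.
\end{proof}

\begin{remark}\label{rem:nonsquare}
A linear generator might draw several fresh Gaussians per step, as tree-based mechanisms do. If its state has dimension $q$, then the noise after time $t$ is a linear function of that state plus noise independent of the past. So $\crk(\Sigma)\le q$, and the Cholesky factor of $\Sigma$ has space complexity at most $q$. Our lower bounds therefore cover such generators too.
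\end{remark}

\section{Approximation by rational covariances}

\subsection{Rational functions of a matrix are space efficient}

We use Zolotarev's classical solution of an extremal problem for rational functions.

\begin{fact}[Zolotarev; see \cite{Wac13} and \cite{BT17}, Section 3]\label{fact:zolotarev}
For $0<x_0<x_1$ and $m\ge1$ there are $p_1,\dots,p_m\in[x_0,x_1]$, given explicitly by Jacobi elliptic functions, such that
\[
\max_{x\in[x_0,x_1]}\ \prod_{j=1}^m\Big(\frac{p_j-x}{p_j+x}\Big)^2\le4\exp\Big(-\frac{\pi^2m}{\ln(4x_1/x_0)}\Big).
\]
\end{fact}

\begin{lemma}\label{lem:rational}
Let $0<x_0<x_1$, $\eta\in(0,1)$ and $k=\lceil\frac1{2\pi^2}\ln(4/\eta)\ln(4x_1/x_0)\rceil$. There are polynomials $P_0,P_1$ of degree $k$ with positive coefficients such that $r=P_0/P_1$ satisfies
\begin{equation}\label{eq:rational}
r(x^2)+\frac{x^2}{r(x^2)}\le2x\cdot\frac{1+\eta}{1-\eta}\qquad\text{for all }x\in[x_0,x_1].
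\end{equation}
Moreover, $\crk(r(H))\le k\crk(H)$ for every positive definite $H$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:zolotarev} with $m=2k+1$, and define $P_0,P_1$ by $P(x)=\prod_j(p_j+x)=P_0(x^2)+xP_1(x^2)$. For $x\in[x_0,x_1]$, the ratio $\zeta=P(-x)/P(x)$ satisfies $\zeta^2\le\eta$. Since $r(x^2)/x=(1+\zeta)/(1-\zeta)$, the left side of~\eqref{eq:rational} equals $2x(1+\zeta^2)/(1-\zeta^2)$. This proves~\eqref{eq:rational}.

Let $y_j$ and $y_j'$ be the complex roots of $P_0$ and $P_1$. None of them is a positive real. So $r(H)$ is a scalar multiple of
\[
\prod_{j=1}^k(H-y_jI)(H-y'_jI)^{-1}=\prod_{j=1}^k\big(I+(y_j'-y_j)(H-y'_jI)^{-1}\big).
\]
By Fact~\ref{fact:cut}, each factor has cut rank at most $\crk(H)$, and the product has cut rank at most $k\crk(H)$.
\end{proof}

\subsection{Every factorization can be compressed}

The next lemma turns a bound on weighted averages into a bound on all coordinates.

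\begin{lemma}\label{lem:kkm}
Let $c$ be a continuous map from the probability simplex in $\R^m$ to $\R^m$, with $\langle p,c(p)\rangle\le\Lambda$ for all $p$. Then some $p$ satisfies $c_i(p)\le\Lambda$ for all $i$.
\end{lemma}
\begin{proof}
The sets $C_i=\{p:c_i(p)\le\Lambda\}$ are closed, and every $p$ lies in some $C_i$ with $p_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM29}, sets with these two properties have a common point.
\end{proof}

\begin{theorem}\label{thm:compress}
Let $M\in\R^{n\times n}$ be invertible and lower-triangular, with space complexity $s$. Let $M=LR$ be any factorization, let $\Gamma=\norm L_{2\to\infty}\norm R_{1\to2}\norm{M^{-1}}_2$, and let $\xi\in(0,1]$. There is a lower-triangular factorization $\hat L\hat R=M$ such that:
\begin{itemize}
\item Each column of $\hat R$ has norm at most that of the same column of $R$.
\item Each row of $\hat L$ has squared norm at most $1+\xi$ times that of the same row of $L$.
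\item The space complexity of $\hat L$ is at most $s\big\lceil\frac1{2\pi^2}\ln(40/\xi)\ln(40n\Gamma/\xi)\big\rceil$.
\end{itemize}
In particular, both $\mse$ and $\maxerr$ grow by a factor of at most $1+\xi$.
\end{theorem}
\begin{proof}
Let $D_L$ and $D_R$ be the diagonal matrices of the row norms of $L$ and the column norms of $R$. They are invertible because $M$ is. The matrix $\bar M=D_L^{-1}MD_R^{-1}$ has a factorization $\bar L\bar R$ in which $\bar L$ has unit rows and $\bar R$ has unit columns. It also satisfies $\crk(\bar M)=s$ and $1\le1/|\bar M_{1,1}|\le\norm{\bar M^{-1}}_2\le\Gamma$.

Put $\eta=\xi/10$. For a probability vector $p\in\R^{2n}$, define
\[
(u,v)=(1-\eta)p+\tfrac\eta{2n}\mathbf 1,\qquad K=U^{1/2}\bar MV^{1/2}.
\]
By~\eqref{eq:nuclear}, $\norm K_*\le\sqrt{\norm u_1\norm v_1}\le\frac12$. Also $\norm{K^{-1}}_2\le2n\Gamma/\eta$. So for every $p$, the singular values $\sigma_i$ of $K$ lie in $[\eta/(2n\Gamma),\frac12]$. Let $r$ and $k$ be given by Lemma~\ref{lem:rational} for this interval and this $\eta$. Then $k$ is the ceiling in the statement. Set
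\[
\Sigma_p=U^{-1/2}\,r(KK^T)\,U^{-1/2}.
\]
This matrix is positive definite and continuous in $p$. Since $\crk(KK^T)=s$, we have $\crk(\Sigma_p)\le sk$.

Let $c(p)\in\R^{2n}_{\ge0}$ list the diagonal of $\Sigma_p$ followed by the diagonal of $\bar M^T\Sigma_p^{-1}\bar M$. By~\eqref{eq:rational},
\begin{align*}
(1-\eta)\langle p,c(p)\rangle&\le\langle(u,v),c(p)\rangle=\tr r(KK^T)+\tr\big(K^Tr(KK^T)^{-1}K\big)\\
&=\sum_i\Big(r(\sigma_i^2)+\frac{\sigma_i^2}{r(\sigma_i^2)}\Big)\le2\norm K_*\frac{1+\eta}{1-\eta}\le\frac{1+\eta}{1-\eta}.
\end{align*}
By Lemma~\ref{lem:kkm}, there is a $p$ for which all entries of $c(p)$ are at most $\Lambda=(1+\eta)/(1-\eta)^2$.

Let $L'R'=\bar M$ be the factorization defined by the covariance $\Lambda\Sigma_p$. The columns of $R'$ have norm at most $1$, and the rows of $L'$ have squared norm at most $\Lambda^2$. As a function of $\xi$, the quantity $\Lambda^2$ is convex, equals $1$ at $\xi=0$, and is less than $2$ at $\xi=1$. Hence $\Lambda^2\le1+\xi$. The matrices $\hat L=D_LL'$ and $\hat R=R'D_R$ have the required norms, and Fact~\ref{fact:cut} and Lemma~\ref{lem:space} give the space bound.
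\end{proof}

\subsection{Applications to counting}

To apply Theorem~\ref{thm:compress} to a factorization that is optimal for $\mse$, we must first make sure that none of its rows is very long.

\begin{lemma}\label{lem:upper}
For either error measure, $n\ge2$ and $\xi\in(0,1]$, we have $q(n,\xi)\le\frac1{2\pi^2}\ell\ln(1/\xi)+O(\ell+\ln^2(1/\xi))$.
\end{lemma}
\begin{proof}
Take a $(1+\xi/5)$-optimal factorization and the factorization $(B,B)$. Scale each so that $\norm R_{1\to2}=1$, and call the resulting covariances $\Sigma_1$ and $\Sigma_2$. Define $\Sigma$ by $\Sigma^{-1}=(1-\xi/6)\Sigma_1^{-1}+(\xi/6)\Sigma_2^{-1}$. By~\eqref{eq:cov}, the diagonal entries of $A^T\Sigma^{-1}A$ are at most $1$. Also $\Sigma\preceq(1+\xi/5)\Sigma_1$ and $\Sigma\preceq(6/\xi)\Sigma_2$. So the factorization defined by $\Sigma$ is $(1+\xi/5)^2$-optimal and has $\Gamma=O(\ell/\sqrt\xi)$.

Apply Theorem~\ref{thm:compress} to it, with $s=1$ and parameter $\xi/5$. Since $(1+\xi/5)^3\le1+\xi$,
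\[
q(n,\xi)\le1+\tfrac1{2\pi^2}\big(\ln(1/\xi)+O(1)\big)\big(\ell+\ln(2\ell)+\tfrac32\ln(1/\xi)+O(1)\big).
\]
The claim follows, because $\ln(2\ell)\ln(1/\xi)\le\ln^2(2\ell)+\ln^2(1/\xi)$ and $\ln^2(2\ell)=O(\ell)$.
\end{proof}

Theorem~\ref{thm:compress} also applies to counting with weight decay $\alpha$ and momentum $\beta$, where $0\le\beta<\alpha\le1$~\cite{KL24}. This workload is the lower-triangular Toeplitz matrix with generating function $1/((1-\alpha z)(1-\beta z))$. Its inverse is a product of two bidiagonal matrices, so $s\le2$ and $\norm{M^{-1}}_2\le4$. The entries of its square root are nonnegative and at most their values at $\alpha=\beta=1$, which are at most $1$. Hence the square-root factorization has $\Gamma\le4n$, and it can be approximated in space $O(\log(n/\xi)\log(2/\xi))$, uniformly in $\alpha$ and $\beta$. For $\alpha=1$, the bound in~\cite{AP25} is $O_{\beta,\xi}(\sqrt n\log n)$.

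If an additive constant in the root error is acceptable, Lemma~\ref{lem:rational} gives an explicit construction.

\begin{theorem}\label{thm:toeplitz}
Let $n\ge2$, $\xi\in(0,1]$ and $k=\lceil\frac1{2\pi^2}\ln(16/\xi)\ln(12n)\rceil$. There is an explicit lower-triangular Toeplitz factorization $\hat L\hat R=A$ such that:
\begin{itemize}
\item Both root errors are at most $(1+\xi)\ell/\pi+O(1)$.
\item $\hat Lz$ can be streamed in space $k$ and time $O(k)$ per output, using $O(k)$ stored coefficients.
\end{itemize}
\end{theorem}
\begin{proof}
Take $r=P_0/P_1$ from Lemma~\ref{lem:rational}, for the interval $[1/n,3]$ and $\eta=\xi/4$. For $z=e^{\ii\theta}$ put $x=(|1-z|^2+n^{-2})^{1/2}$, which lies in this interval. Both $P_0(x^2)$ and $P_1(x^2)$ are positive cosine polynomials of degree $k$ in $\theta$. By the Fej\'er--Riesz theorem, $P_j(x^2)=|Q_j(z)|^2$ for real polynomials $Q_j$ of degree at most $k$ with no zeros in the closed unit disc. Let $\hat L$ have generating function $Q_1/Q_0$, and let $\hat R=\hat L^{-1}A$. The usual recurrence for a rational filter gives the second claim.

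Let $h$ be the polynomial with coefficients $h_j=\min\{1,2-j/n\}$ for $0\le j\le2n$. The first $n$ Taylor coefficients of $hQ_0/Q_1$ form the first column of $\hat R$, which is its longest. On the unit circle, $|h(z)|\le2n$ and
\[
|(1-z)h(z)|=\Big|1-\frac1n\sum_{j=n+1}^{2n}z^j\Big|\le1+\frac2{n|1-z|}.
\]
Using the first bound when $|1-z|\le1/n$ and the second otherwise, we get $x^2|h(z)|^2\le1+O(1/(nx))$. Also $r(x^2)=O(x)$ by~\eqref{eq:rational}. Parseval's identity and~\eqref{eq:rational} now give
\[
\norm{\hat L}_{2\to\infty}^2+\norm{\hat R}_{1\to2}^2\le\frac1\pi\int_0^\pi\Big(\frac1{r(x^2)}+|h(z)|^2r(x^2)\Big)d\theta\le\frac1\pi\int_0^\pi\Big(\frac{2(1+\xi)}x+O\Big(\frac1{nx^2}\Big)\Big)d\theta.
\]
Since $|1-z|=2\sin(\theta/2)$, we have $\int_0^\pi d\theta/x\le\ell+O(1)$ and $\int_0^\pi d\theta/x^2=O(n)$. The first claim follows from the inequality of arithmetic and geometric means.
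\end{proof}

Taking $\xi=1/\ell$ gives additive loss $O(1)$ in space $\frac1{2\pi^2}\ell\ln\ell+O(\ell)$.

\section{Matching lower bounds}

Fix an error measure, and let $\gamma\in\{\gamma_F,\gamma_2\}$ be its optimal root error. In Sections~\ref{sec:flat} to~\ref{sec:sum} we assume that $n$ exceeds a large absolute constant and that
\begin{equation}\label{eq:range}
n^{-1/100}\le\xi\le1/100.
\end{equation}
Let $b=\lfloor\xi^2n\rfloor$ and $N=\lfloor b/10\rfloor$. Partition $[n]$ into intervals with lengths between $b$ and $2b$, which we call \emph{blocks}.

\subsection{Almost optimal weights can be made flat}\label{sec:flat}

\begin{lemma}\label{lem:flat}
There are weights $u,v$, constant on each block, such that:
\begin{enumerate}
\item All weights lie in $[\xi/n,\,2/(\xi n)]$.
\item $\norm u_1,\norm v_1\le1+5\xi$. If the measure is $\mse$, then also $u_i\le(1+\xi)/n$ for all $i$.
\item $\Psi(u,v)\ge(1-3\xi)\gamma$.
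\item $\sum_i\sqrt{u_iv_i}\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from optimal weights in Fact~\ref{fact:dual}, and let $K_0$ be the corresponding weighted matrix, so that $\norm{K_0}_*=\gamma$. Let $k=\lfloor\xi n\rfloor$, and let $\Pi$ be the coordinate projection onto a uniformly random set of $n-k$ indices. A given index is kept with probability $p_1=1-k/n$, and a given pair with probability $p_2\ge1-2k/n$. So
\[
\mathbb E[\Pi K_0\Pi]=p_2K_0+(p_1-p_2)K_0^{\mathrm d},
\]
where $K_0^{\mathrm d}$ is the diagonal part of $K_0$. Since $\norm{K_0^{\mathrm d}}_*\le\gamma$, some choice of the set satisfies $\norm{\Pi K_0\Pi}_*\ge(2p_2-p_1)\gamma\ge(1-3\xi)\gamma$.

Place the $n-k$ kept pairs of weights, in order, on $n-k$ consecutive positions, with zeros elsewhere. There are $k+1>\xi n$ such placements. Every principal submatrix of $A$ is a counting matrix, so each placement has $\Psi=\norm{\Pi K_0\Pi}_*$. Let $(\bar u,\bar v)$ be the average of the placements. By concavity, $\Psi(\bar u,\bar v)\ge(1-3\xi)\gamma$. The vector $\bar u$ is a moving average, over $k+1$ positions, of a vector of mass at most $1$. Hence
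\[
\norm{\bar u}_1\le1,\qquad\max_i\bar u_i\le\frac1{\xi n},\qquad\sum_i|\bar u_{i+1}-\bar u_i|\le\frac2{\xi n},
\]
and the same holds for $\bar v$. For $\mse$ we also have $\bar u_i\le1/n$.

On each block, define $u$ to be $\xi/n$ plus the maximum of $\bar u$ on that block, and define $v$ in the same way. This adds mass at most $\xi+2b\cdot2/(\xi n)\le5\xi$ to each vector, and it does not decrease $\Psi$. Claims 1 to 3 follow.

For claim 4, split $A$ into its diagonal blocks and the rest. By~\eqref{eq:nuclear}, a diagonal block of order $m$ has nuclear norm at most $m\gamma_2(A_m)\le m\gamma_2$. So after weighting, the diagonal blocks have total nuclear norm at most $\gamma_2\sum_i\sqrt{u_iv_i}$. The rest of $A$ is obtained by repeating rows and columns of a submatrix of $A_{\lfloor n/b\rfloor+1}$. By Fact~\ref{fact:constants} and~\eqref{eq:range}, it therefore has a factorization with root maximum error at most $\frac2\pi\ln(1/\xi)+O(1)\le\frac\ell{50\pi}+O(1)$. Applying~\eqref{eq:nuclear} to this factorization, we get
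\[
(1-3\xi)\gamma\le\Psi(u,v)\le\gamma_2\sum_i\sqrt{u_iv_i}+(1+5\xi)\Big(\frac\ell{50\pi}+O(1)\Big).
\]
Both $\gamma$ and $\gamma_2$ are $\ell/\pi+O(1)$, so claim 4 holds for large $n$.
\end{proof}

Fix these weights, and put $K=U^{1/2}AV^{1/2}$ and $G=(KK^T)^{1/2}$. Inside a block, $G$ is close to a translation-invariant operator, as we show next.

Let $\Delta$ be the operator on square-summable sequences on $\Z$ given by $(\Delta h)_i=2h_i-h_{i-1}-h_{i+1}$. It multiplies generating functions by $|1-z|^2$ on the unit circle. So $\Delta^{1/2}$ multiplies them by $|1-z|=2|\sin(\theta/2)|$. Its entries are $c_{i-j}$, where $c_k=4/(\pi(1-4k^2))$ are the Fourier coefficients of that function. Direct integration gives
\begin{equation}\label{eq:moments}
c_k=-\frac1\pi\int_0^1y^{k-3/2}(1-y)\,dy\qquad(k\ge1).
\end{equation}
We regard vectors in $\CC^n$ as sequences on $\Z$. A vector is \emph{deep} in a block if it is supported in that block, at distance more than $N$ from both endpoints.

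\begin{lemma}\label{lem:local}
Let $h$ and $h'$ be deep in a block on which $\sqrt{u_iv_i}=\omega$. Then
\[
\big|(D^Th')^*G(D^Th)-\omega\,(h')^*\Delta^{1/2}h\big|=O\Big(\frac\omega{\xi^2N}\Big)\norm h_2\norm{h'}_2.
\]
\end{lemma}
\begin{proof}
Let $J=\omega^2K^{-1}K^{-T}=\omega^2V^{-1/2}DU^{-1}D^TV^{-1/2}$. The singular value decomposition of $K$ shows that $K^{-1}GK^{-T}=(K^{-1}K^{-T})^{1/2}$. The weights are constant on the block, so $D^Th=\omega K^{-T}h$, and likewise for $h'$. Therefore
\[
(D^Th')^*G(D^Th)=\omega\,(h')^*J^{1/2}h.
\]
Column $i$ of $J$ equals column $i$ of $\Delta$ whenever $i-1,i,i+1$ all lie in the block. Since $h$ is deep, $P(J)h=P(\Delta)h$ for every polynomial $P$ of degree at most $N$.

Put $\kappa=4/\xi^2$. By claim 1 of Lemma~\ref{lem:flat}, the spectrum of $J$ lies in $[0,\kappa^2]$, and so does that of $\Delta$. Write a point of this interval as $y=\kappa^2\sin^2(\theta/2)$. Then $\sqrt y=\frac\kappa2\sum_{k\in\Z}c_k\cos k\theta$, and $\cos k\theta$ is a polynomial of degree $|k|$ in $y$. Keeping the terms with $|k|\le N$ gives a polynomial $P$ with $|P(y)-\sqrt y|=O(\kappa/N)$ on $[0,\kappa^2]$. Thus $P(J)$ and $P(\Delta)$ are within $O(\kappa/N)$ of $J^{1/2}$ and $\Delta^{1/2}$ in operator norm, and the lemma follows.
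\end{proof}

\subsection{Missing correlations cost error}

Now consider a $(1+\xi)$-optimal factorization $LR=A$ with covariance $\Sigma$. Define
\[
S=U^{1/2}\Sigma U^{1/2},\qquad E=(S-G)S^{-1}(S-G)=S-2G+GS^{-1}G.
\]
The matrix $E$ is positive semidefinite, and $\crk(S)=\crk(\Sigma)$.

\begin{lemma}\label{lem:excess}
We have $\tr E=O(\xi\ell)$. Moreover, if $f,g\in\CC^n$ satisfy $g^*Sf=0$, then
\begin{equation}\label{eq:missing}
|g^*Gf|^2\le(2g^*Gg+g^*Eg)\cdot f^*Ef.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying $L$ by a scalar and dividing $R$ by it changes neither the error nor the cut rank. We take the factorization to be scaled so that $\norm R_{1\to2}^2$ equals its root error, which is at most $(1+\xi)\gamma$, and we define $S$ and $E$ for this scaling. The root error then also equals $\norm L_{2\to\infty}^2$ in the case of $\maxerr$, and $\frac1n\norm L_F^2$ in the case of $\mse$. By~\eqref{eq:cov} and claim 2 of Lemma~\ref{lem:flat}, both
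\[
\tr S=\sum_iu_i\Sigma_{i,i}\qquad\text{and}\qquad\tr(GS^{-1}G)=\tr(K^TS^{-1}K)=\sum_jv_j(A^T\Sigma^{-1}A)_{j,j}
\]
are at most $(1+5\xi)(1+\xi)\gamma$. By claim 3, $\tr G=\Psi(u,v)\ge(1-3\xi)\gamma$. Hence $\tr E\le20\xi\gamma=O(\xi\ell)$.

If $g^*Sf=0$, the Cauchy--Schwarz inequality gives
\[
|g^*Gf|^2=\big|(S^{1/2}g)^*S^{-1/2}(S-G)f\big|^2\le g^*Sg\cdot f^*Ef.
\]
Since $S\preceq2G+E$, this implies~\eqref{eq:missing}.
\end{proof}

\subsection{Imaginary powers give many correlated directions}

We next construct the vectors to which~\eqref{eq:missing} will be applied. Set
\[
W=\xi^{-1/2},\qquad T=\frac{\ln W}\pi,\qquad\nu=\frac\ell{\xi^5n},\qquad a=1-\nu,\qquad\lambda=\ln\frac1{4\nu}.
\]
By~\eqref{eq:range} we have $\nu=o(1)$, $\lambda\ge0.9\ell$ and $\nu N\ge\ell/(20\xi^3)$. Let $\tau_1,\dots,\tau_m$ be the integer multiples of $2\pi/\lambda$ in $[-T,T]$. Then $m=O(\ell^2)$. Since $\lambda=\ell-5\ln(1/\xi)-\ln(4\ell)$,
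\begin{equation}\label{eq:m}
m\ge\frac{\lambda T}\pi-1=\frac{\lambda\ln(1/\xi)}{2\pi^2}-1\ge\frac{\ell\ln(1/\xi)}{2\pi^2}-O\big(\ell+\ln^2(1/\xi)\big).
\end{equation}
For $x\in\CC^m$ define, using the principal branch of the logarithm,
\[
p_x(w)=\frac1{\sqrt\lambda}\sum_{j=1}^mx_je^{\ii\tau_jw},\qquad\phi_x(z)=\frac{p_x(\ln(1-az))}{1-az}.
\]
Let $h_x$ be the Taylor polynomial of $\phi_x$ of degree $N-1$. It depends linearly on $x$.

\begin{lemma}\label{lem:test}
For every unit vector $x\in\CC^m$:
\begin{enumerate}
\item The coefficient vector of $h_x$ has squared norm at most $W/\nu$.
\item $\sum_j|1-z|^2|h_{e_j}(z)|^2=O(W)$ for all $|z|=1$.
\item $\int_{-\pi}^\pi|1-e^{\ii\theta}|\,|h_x(e^{\ii\theta})|^2\,d\theta=O(W)$.
\item $\frac1\pi\int_0^1y^{1/2}(1-y)|h_x(y)|^2\,dy\ge\frac1{10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing a geometric series, and using that $\lambda$ is large,
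\begin{equation}\label{eq:geometric}
\frac1\lambda\sum_je^{\pi|\tau_j|}\le\frac{2e^{\pi T}}{\lambda(1-e^{-2\pi^2/\lambda})}\le W.
\end{equation}
The coefficient of $z^k$ in $(1-az)^{-1+\ii\tau}$ is $a^k\prod_{l=1}^k(1-\ii\tau/l)$. Its modulus is at most $a^ke^{\pi|\tau|/2}$, because $\prod_{l\ge1}(1+\tau^2/l^2)=\sinh(\pi\tau)/(\pi\tau)\le e^{\pi|\tau|}$. By Cauchy--Schwarz and~\eqref{eq:geometric}, the coefficient of $z^k$ in $\phi_x$ has modulus at most $\sqrt Wa^k$. This proves claim 1. It also shows that on the closed unit disc,
\[
|\phi_x(z)-h_x(z)|\le\sqrt We^{-\nu N}/\nu\le1/n.
\]
So it suffices to prove claims 2 to 4 for $\phi$ in place of $h$, with $\frac19$ in place of $\frac1{10}$.

\emph{Claim 2.} For $|z|\le1$, the point $w=\ln(1-az)$ satisfies $|\operatorname{Im}w|\le\pi/2$. So $|e^{\ii\tau w}|^2\le e^{\pi|\tau|}$, and~\eqref{eq:geometric} gives
\begin{equation}\label{eq:pointwise}
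|p_x(w)|^2\le\sum_j|p_{e_j}(w)|^2\le W.
\end{equation}
The claim follows, since $|1-az|^2=\nu^2+a|1-z|^2$ on the unit circle.

\emph{Claim 3.} Write $z=e^{\ii\theta}$. For $\pi/2\le|\theta|\le\pi$ we have $|1-az|\ge1$, so this range contributes $O(W)$ by~\eqref{eq:pointwise}. On each of the two remaining quarter circles, substitute $s=\ln|1-az|$. This is monotone in $\theta$, with $|ds|=a|\sin\theta|\,|d\theta|/|1-az|^2$. There we also have $|1-z|\le\sqrt2|\sin\theta|$. So each quarter circle contributes at most
\[
\frac{\sqrt2}a\int_{\ln\nu}^{\ln2}\Phi(s)\,ds,\qquad\text{where }\Phi(s)=\max_{|y|\le\pi/2}|p_x(s+\ii y)|^2.
\]
The function $\Phi$ has period $\lambda$, and the range of integration has length at most $2\lambda$. Differentiating in $y$ shows that
\[
\Phi(s)\le|p_x(s)|^2+2\int_{-\pi/2}^{\pi/2}|p_x(s+\ii y)|\,|p_x'(s+\ii y)|\,dy.
\]
By Parseval's identity, the integrals of $|p_x(s+\ii y)|^2$ and $|p_x'(s+\ii y)|^2$ over one period in $s$ are at most $e^{2T|y|}$ and $T^2e^{2T|y|}$. Cauchy--Schwarz then gives
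\[
\int_0^\lambda\Phi(s)\,ds\le1+2\int_{-\pi/2}^{\pi/2}Te^{2T|y|}\,dy=2e^{\pi T}-1\le2W.
\]

\emph{Claim 4.} For $y\in[\frac12,a]$ we have $y^{1/2}(1-y)/(1-ay)\ge1/(2\sqrt2)$. Substitute $w=\ln(1-ay)$, so that $|dw|\le dy/(1-ay)$. As $y$ ranges over $[\frac12,a]$, the variable $w$ covers $[\ln(2\nu),\ln\frac12]$. This interval has length $\lambda$, so the integral of $|p_x|^2$ over it is $1$. Hence the expression in claim 4, with $\phi_x$ in place of $h_x$, is at least $1/(2\sqrt2\pi)>\frac19$.
\end{proof}

\subsection{A small state misses many correlations}\label{sec:sum}

\begin{lemma}\label{lem:lower}
Under~\eqref{eq:range}, the covariance of every $(1+\xi)$-optimal factorization satisfies
\[
\crk(\Sigma)\ge\frac{\ell\ln(1/\xi)}{2\pi^2}-O\big(\ell+\ln^2(1/\xi)\big).
\]
\end{lemma}
\begin{proof}
Scale the factorization as in Lemma~\ref{lem:excess}, and let $q=\crk(\Sigma)=\crk(S)$. By~\eqref{eq:m} it suffices to show that $m-q\le O(\ell)$, so assume $q<m$. Call $t\in[n]$ \emph{good} if it is at distance at least $3N$ from both endpoints of its block, and put $\omega_t=\sqrt{u_tv_t}$. At least two fifths of each block is good. By claim 4 of Lemma~\ref{lem:flat},
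\begin{equation}\label{eq:good}
\sum_{t\text{ good}}\omega_t\ge\frac15.
\end{equation}

Fix a good $t$. For $x\in\CC^m$, define $h^-,h^+\in\CC^n$ by placing the coefficient of $z^k$ in $h_x$ at position $t-k$ of $h^-$ and at position $t+2+k$ of $h^+$. Both vectors are deep in the block of $t$. Put
\[
f=D^Th^-=F_t^-x,\qquad g=D^Th^+=F_t^+x,
\]
which defines matrices $F_t^\pm\in\CC^{n\times m}$. Since $(D^Th)_i=h_i-h_{i+1}$, the vector $f$ is supported on positions up to $t$, and $g$ on positions after $t$.

Let $x$ be a unit vector. By~\eqref{eq:moments} and Parseval's identity,
\[
(h^+)^*\Delta^{1/2}h^-=-\frac1\pi\int_0^1y^{1/2}(1-y)|h_x(y)|^2dy,\qquad(h^+)^*\Delta^{1/2}h^+=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\ii\theta}|\,|h_x(e^{\ii\theta})|^2d\theta.
\]
By claim 1 of Lemma~\ref{lem:test}, the error term in Lemma~\ref{lem:local} is $O(\omega_tW/(\xi^2\nu N))=O(\omega_t/\ell)$ for these vectors. So claims 3 and 4 of Lemma~\ref{lem:test} give
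\begin{equation}\label{eq:corr}
|g^*Gf|\ge\omega_t/20,\qquad g^*Gg=O(W\omega_t).
\end{equation}

Since $\rank S_{>t,\le t}\le q$, the vectors $x$ for which $Sf$ vanishes after position $t$ form a subspace of dimension at least $m-q$. For a unit vector in this subspace we have $g^*Sf=0$. Writing $\epsilon_x=f^*Ef+g^*Eg$, we get from~\eqref{eq:missing} and~\eqref{eq:corr} that
\[
\omega_t^2/400\le\big(O(W\omega_t)+\epsilon_x\big)\epsilon_x,\qquad\text{and so}\qquad\epsilon_x=\Omega(\omega_t/W).
\]
Sum this over an orthonormal basis of the subspace. Since $E$ is positive semidefinite, completing the basis to one of $\CC^m$ can only increase the sum. Therefore
\[
\tr\Big(E\big(F_t^-(F_t^-)^*+F_t^+(F_t^+)^*\big)\Big)=\Omega\big((m-q)\,\omega_t/W\big).
\]

As $t$ varies, column $j$ of $F_t^\pm$ runs through translates of one fixed sequence. On the unit circle, the generating function of that sequence has modulus $|1-z|\,|h_{e_j}(z^{\pm1})|$. By Fact~\ref{fact:translates} and claim 2 of Lemma~\ref{lem:test}, the sum of $F_t^\pm(F_t^\pm)^*$ over all good $t$ has operator norm $O(W)$. Summing the last display over good $t$ and using~\eqref{eq:good}, we obtain
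\[
m-q=O(W^2)\tr E=O(W^2\xi\ell)=O(\ell).\qedhere
\]
\end{proof}

\subsection{Constant factors need logarithmic space}

Lemma~\ref{lem:lower} gives nothing when $\xi$ is a moderate constant. A simpler family of test vectors covers that case.

\begin{lemma}\label{lem:log}
Let $n$ be sufficiently large and let $1\le q\le\ell/12$ be an integer. If $LR=A$ and $L$ is lower-triangular with space complexity at most $q$, then $\sqrt{\mse(L,R)}=\Omega(\ell^2/q)$. In particular, root error $O(\ell)$ in either measure requires space $\Omega(\ell)$.
\end{lemma}
\begin{proof}
Let $d=\lfloor(\log_2n-2)/(4q)\rfloor$, so that $d\ge3$ and $d=\Omega(\ell/q)$. Split $[4qd]$ into consecutive groups of $d$ integers, named in increasing order $X_1,Y_1,X_2,Y_2,\dots,X_{2q},Y_{2q}$.

Fix an integer $t\in[n/4,3n/4]$. For $k\in[4qd]$, let $\psi_k\in\R^n$ equal $2^{-k}$ on $(t-2^k,t]$, equal $-2^{-k}$ on $(t,t+2^k]$, and vanish elsewhere. Let $Z$ be the diagonal matrix with entries $1$ up to position $t$ and $-1$ afterwards. We have $(A\psi_l)_i=\max\{0,1-|i-t|/2^l\}$, and hence
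\[
\psi_k^TZA\psi_l=\begin{cases}2-2^{k-l}&\text{if }k<l,\\2^{l-k}&\text{if }k>l.\end{cases}
\]
Let $F_t$ and $H_t$ be the $n\times2q$ matrices whose $j$th columns are $\sum_{k\in X_j}\psi_k$ and $\sum_{l\in Y_j}\psi_l$. For any one group, the sum of $2^{-|k-l|}$ over $k$ inside it and $l$ outside it is at most $4$. So $F_t^TZAH_t$ differs from $2d^2A_{2q}^T$ by a matrix whose absolute row and column sums are at most $4$. All singular values of $A_{2q}$ are at least $\frac12$. Thus all $2q$ singular values of $F_t^TZAH_t$ are at least $d^2-4\ge d^2/2$.

The only nonzero block of $ZL-LZ$ is $-2L_{>t,\le t}$, which has rank at most $q$. So $F_t^TLZRH_t$ differs from $F_t^TZAH_t$ by a matrix of rank at most $q$, and it has $q$ singular values that are at least $d^2/2$. By~\eqref{eq:nuclear},
\[
qd^2/2\le\norm{F_t^TL}_F\,\norm{RH_t}_F.
\]
On the unit circle, $|\psi_k(z)|=2^{-k}|1-z^{2^k}|^2/|1-z|$, which is at most $\min\{2^k|1-z|,\,4/(2^k|1-z|)\}$. Hence $\sum_k|\psi_k(z)|=O(1)$. By Fact~\ref{fact:translates}, both $\sum_tF_tF_t^T$ and $\sum_tH_tH_t^T$ have operator norm $O(1)$. Summing the last display over $t$ and applying Cauchy--Schwarz gives
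\[
nqd^2=O(\norm L_F\norm R_F)=O\big(n\sqrt{\mse(L,R)}\big).
\]
This proves the first statement. The second follows because $\mse\le\maxerr$.
\end{proof}

\subsection{Putting the bounds together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first claim, the upper bound is Lemma~\ref{lem:upper}. For large $n$ and $\xi$ in the range~\eqref{eq:range}, the lower bound follows from Lemma~\ref{lem:lower}, Fact~\ref{fact:cut} and Lemma~\ref{lem:space}. In all other cases $\ell\ln(1/\xi)=O(\ell+\ln^2(1/\xi))$, so the lower bound is trivial.

For the second claim, the upper bound follows from the first claim because $\ln(1/\xi)\le\ell$. There is an absolute $c>0$ such that, for $n^{-c}\le\xi\le c$, the error term in the first claim is at most half of the main term. This gives the lower bound in that range. For $1/n\le\xi<n^{-c}$, monotonicity gives $q(n,\xi)\ge q(n,n^{-c})=\Omega(\ell^2)$. For $c<\xi\le1$, Lemma~\ref{lem:log} gives $q(n,\xi)=\Omega(\ell)$.

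The third claim is part of Lemma~\ref{lem:space}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bennett}]
Let $\xi'=\max\{\xi,1/\ell\}$, and note that $\ln^2(1/\xi')=O(\ell)$.

For the upper bound when $\xi\ge1/\ell$, apply Theorem~\ref{thm:compress} to $(B,B)$ with parameter $\xi$. When $\xi<1/\ell$, apply it to the normalized square root with parameter $1/(2\ell)$. This increases each root error by at most $1/(4\pi)+o(1)<0.1$. By Fact~\ref{fact:constants}, both errors remain below those of $(B,B)$ for large $n$. In either case $\Gamma=O(\ell)$, so the space is at most $\frac1{2\pi^2}\ell\ln(1/\xi')+O(\ell)$.

For the lower bound, Fact~\ref{fact:constants} shows that every factorization under consideration is $(1+C\xi')$-optimal, for an absolute constant $C\ge1$. If $C\xi'\le1$, then Theorem~\ref{thm:main} gives space at least $\frac1{2\pi^2}\ell\ln(1/\xi')-O(\ell)$. Otherwise this bound is trivial. The bound $\Omega(\ell)$ follows from Lemma~\ref{lem:log}.
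\end{proof}

\section{Conclusion and discussion}

We have determined how much space a linear streaming algorithm needs to come within a factor $1+\xi$ of the best factorization of the counting matrix. The answer is the same for mean and maximum squared error. To leading order, each $\ln n/(2\pi^2)$ additional stored reals reduce the excess error by a factor of $e$. For $\xi\to0$ with $\xi\ln n\to\infty$, an explicit Toeplitz filter already attains this rate. For $\xi=o(1/\ln n)$, no lower-triangular Toeplitz factorization is $(1+\xi)$-optimal for $\maxerr$ in any amount of space, since $(B,B)$ is the best of them~\cite{DMPST24}. Time-varying generators continue at the same rate for all $\xi=n^{-o(1)}$.

Andersson and Pagh observed in experiments that binning can beat the Bennett factorization in little space. Corollary~\ref{cor:bennett} shows that some factorization does so in space $O(\log n\log\log n)$ for all large $n$. It also shows that no factorization, binned or not, does so in space $O(\log n)$.

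Three questions remain open. The first is the leading constant when $\xi$ is polynomially small in $n$. The second is whether a factorization meeting the bound of Theorem~\ref{thm:compress} can be computed in polynomial time. The third is the corresponding trade-off when one person may contribute to several steps, as in training over multiple epochs.

\end{document}
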